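# The target-free clique threshold for combinatorial threshold-linear networks is $n/(\log\log n)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network (CTLN) is a recurrent network specified by a directed graph and two parameters $\varepsilon,\delta$. Curto, Geneson and Morrison proved that the stable fixed points of a nondegenerate CTLN on $n$ nodes correspond exactly to its target-free cliques once $q=\delta(1-\varepsilon)/\varepsilon$ exceeds $n^2-n-1$. Later work placed the true threshold $q^*(n)$ between a multiple of $(\log n)^2$ and $n-2$. We prove that, for large $n$,
$$\frac{c\,n}{\log\log n}\le q^*(n)\le \frac{C\,n}{\sqrt{\log\log n}}.$$
Under an arithmetic hypothesis we obtain matching bounds. If $\delta\le1$, $q$ is large, and $(1-\varepsilon)/(\varepsilon+\delta)$ is a rational number of height at most $\exp(q^{1/3})$, then the smallest non-clique that can support a stable fixed point has $\Theta(q\log\log q)$ nodes. For fixed rational $\varepsilon$ and large integer $\delta$, it has $\delta^{2+o(1)}$ nodes.

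## 1. Introduction

In attractor models of memory, stored patterns are stable fixed points, and one would like to read them off from the wiring of the network. For CTLNs this is possible under strong inhibition, where the patterns are certain cliques of the underlying graph. This paper asks how strong the inhibition has to be. We first recall the model and the known bounds, and then state our results.

### 1.1. The CTLN model and stable motifs

Let $G$ be a simple directed graph on $[n]$. The associated CTLN is
$$\frac{dx_i}{dt}=-x_i+\Big[\sum_jW_{ij}x_j+\theta\Big]_+,\qquad W_{ij}=\begin{cases}0&i=j,\\-1+\varepsilon&j\to i,\\-1-\delta&\text{otherwise},\end{cases}$$
with $\theta>0$. Parameters are always assumed *legal*, meaning that $0<\varepsilon<1$ and $q>1$. We write
$$q=\frac{\delta(1-\varepsilon)}{\varepsilon},\qquad r=1+\frac\delta\varepsilon,\qquad \gamma=\frac{1-\varepsilon}{\varepsilon+\delta},$$
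so that $q<(1-\varepsilon)r<2q$. The network is *nondegenerate* if every principal submatrix $I-W_\sigma$ is nonsingular and remains so when any one column is replaced by the all-ones vector $\mathbf 1$.

A *clique* is a set of nodes joined pairwise in both directions. It is *target-free* if no outside node receives an edge from all of its members. Following [1], a set $\sigma$ is a *stable motif* if all eigenvalues of $I-W_\sigma$ have positive real part and $(I-W_\sigma)^{-1}\mathbf 1>0$. Such a set supports a stable fixed point of the network restricted to $\sigma$.

We use two known facts about nondegenerate CTLNs [1, 2]. The support of every stable fixed point is a stable motif. A clique supports a fixed point exactly when it is target-free, and that fixed point is stable.

Let $N(\varepsilon,\delta)$ be the least size of a stable motif that is not a clique, taken over all graphs. In a nondegenerate CTLN with fewer than $N(\varepsilon,\delta)$ nodes, the stable supports are therefore exactly the target-free cliques.

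### 1.2. Earlier work: the conjecture and its threshold

The *target-free clique conjecture* asserted that this description holds for all legal parameters. Curto, Geneson and Morrison proved it for several families of graphs, and for all graphs in the following regime.

**Theorem 1.1** ([1]). *If $\delta>\frac{\varepsilon}{1-\varepsilon}(n^2-n-1)$, then the supports of the stable fixed points of a nondegenerate CTLN on $n$ nodes are exactly its target-free cliques.*

Let $q^*(n)$ be the supremum of the values of $q$ at which the conjecture fails for some nondegenerate CTLN on at most $n$ nodes. Geneson [3] disproved the conjecture with a six-node graph and showed that $q^*(n)\le n-2$. Liu [4] proved that $q^*(n)\to\infty$ and asked for its order of growth. The lower bound was then made quantitative, first as $\Omega(\log n)$ by He [5] and then as $\Omega((\log n)^2)$ by Liu [6]. (These papers use full supports on exactly $n$ nodes. Our $q^*$ is the running maximum of theirs.)

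### 1.3. Summary of main results

Throughout, $c$, $C$, $r_0$ and all implied constants are positive and absolute unless stated otherwise. Our first result weakens the hypothesis of Theorem 1.1 to a sublinear one.

**Theorem 1.2.** *Let $n\ge16$, and suppose that*
$$\delta>C\,\frac{\varepsilon}{1-\varepsilon}\cdot\frac{n}{\sqrt{\log\log n}}.$$
*Then the supports of the stable fixed points of a nondegenerate CTLN on $n$ nodes are exactly its target-free cliques.*

The second result shows that no more than a further factor of order $\sqrt{\log\log n}$ can be gained.

**Theorem 1.3.** *For all legal parameters with $r\ge r_0$,*
$$N(\varepsilon,\delta)\le C\,\frac{1+\delta}{1-\varepsilon}\,r\log\log r.$$

**Corollary 1.4.** *For large $n$, we have $c\,n/\log\log n\le q^*(n)\le C\,n/\sqrt{\log\log n}$.*

For rational $\gamma$ there is a stronger lower bound on $N$. The *height* of a positive rational is the larger of its numerator and denominator in lowest terms.

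**Theorem 1.5.** *If $r\ge r_0$ and $\gamma$ is rational of height at most $H$, then*
$$N(\varepsilon,\delta)\ge c\,q\,\min\Big\{\delta+\log\log r,\ \frac{r}{\log^2(Hr)}\Big\}.$$

When $\delta\le1$, legality gives $\varepsilon<1/2$, and hence $q<r<4q$. Theorems 1.3 and 1.5 thus give the following.

**Corollary 1.6.**

(a) *If $\delta\le1$, $q$ is large, and $\gamma$ is rational of height at most $\exp(q^{1/3})$, then $N(\varepsilon,\delta)=\Theta(q\log\log q)$.*

(b) *For each rational $\varepsilon\in(0,1)$ and all large integers $\delta$,*
$$c_\varepsilon\,\delta^2/\log^2\delta\le N(\varepsilon,\delta)\le C_\varepsilon\,\delta^2\log\log\delta.$$

So in setting (a), the quantity $n^2-n-1$ in Theorem 1.1 can be replaced by $Cn/\log\log n$, and this order is optimal. In setting (b) it can be replaced by $C_\varepsilon\sqrt n\log n$, and the exponent $1/2$ is optimal.

### 1.4. Discussion

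Both directions have a common explanation. In a non-clique stable motif, a negative trace must be shared among many nearly imaginary eigenvalues. Roughly speaking, producing $d$ such eigenvalues of unit size takes on the order of $d\log\log d$ missing edges.

Trace arguments for this problem go back to [1] and also appear in [6]. Two ideas in our construction come from Liu [4]: subtracting a rank-one matrix to obtain negative entries, and spreading a fixed negative trace along the imaginary axis. We encode characteristic polynomials by polynomial matrices, as in [7]. The dyadic and Hadamard decompositions used below are familiar from the theory of linear circuits [8].

We do not determine the exact order of $q^*(n)$ over all real parameters, because our lower bound on the size of the eigenvalues is weaker when $\gamma$ is arbitrary. Our constants are also very large, so the results say nothing new about small networks.

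**Question.** Can specially chosen irrational parameters make $q^*(n)$ grow faster than $n/\log\log n$?

Section 2 collects basic spectral facts, and Section 3 proves Theorems 1.2 and 1.5. Section 4 builds a sparse signed matrix with imaginary spectrum. Section 5 turns it into a stable motif, proving Theorem 1.3 and Corollary 1.4.

## 2. Preliminaries

### 2.1. The non-edge matrix

Let $B_{ij}=1$ if $i\ne j$ and $j\not\to i$, and let $B_{ij}=0$ otherwise. With $J$ the all-ones matrix,
$$I-W=\varepsilon(I+rA),\qquad A=B+\gamma J.$$
Thus $[n]$ is a stable motif exactly when every eigenvalue of $A$ has real part greater than $-1/r$ and $(I+rA)^{-1}\mathbf 1>0$.

In Sections 2 and 3 we fix a non-clique stable motif and label its nodes by $[n]$. Put
$$E=\mathbf 1^TB\mathbf 1\ge1,\qquad K=\frac{n}{(1-\varepsilon)r}.$$
Since $n\ge qK$, our task is to bound $K$ from below.

Let $\rho$ be the Perron eigenvalue of $A$, with positive eigenvector $\pi$ normalized by $\mathbf 1^T\pi=1$. Write the other eigenvalues as $\lambda_j=a_j+ib_j$, and let $d$ be the number of these that are nonzero. Set
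$$\tau=-\sum_j\lambda_j,\qquad S=\sum_j|a_j|,\qquad \Phi=\sum_j\log(1+b_j^2).$$

### 2.2. Eigenvalues of a non-clique stable motif

**Lemma 2.1.** *We have $\rho\ge1$ and $\gamma n\le\rho\le(1+\gamma)n$. Moreover:*

(a) *$E/(Kr)\le\tau\le d/r$, $\ \tau\le S\le2d/r$, and $d\le E\le Kd$. In particular, $K\ge1$.*

(b) *$\Phi\le6Kd/\delta$.*

(c) *$d\ge\frac1{200}\sqrt{r/K}$.*

*Proof.* We begin with an observation from [3]. There are $x>0$ and $\kappa>0$ with $x+rBx=\kappa\mathbf 1$. If column $j$ of $B$ is nonzero, then $rx_j<\kappa$, so row $j$ is nonzero too. Hence $B$ contains a directed cycle, and $\rho\ge1$. The other bounds on $\rho$ follow from the row sums of $A$.

(a) Summing $\rho\pi=B\pi+\gamma\mathbf 1$ and using $\operatorname{tr}A=\gamma n$ gives
$$\tau=\rho-\gamma n=\mathbf 1^TB\pi>0.$$
The negative $a_j$ therefore outweigh the positive ones, and their total size is at most $d/r$. So $\tau\le d/r$ and $\tau\le S\le2d/r$. It follows that $\rho\le n(\gamma+1/r)=n/(\varepsilon+\delta)$. Then $\pi_i\ge\gamma/\rho\ge1/(Kr)$, which gives $\tau\ge E/(Kr)$. Finally, $d+1\le\operatorname{rank}A\le E+1$.

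(b) Since $\operatorname{tr}A^2\ge\gamma^2n^2$, $d\le n\le Kr$ and $r>\delta$,
$$\Phi\le\sum b_j^2=\rho^2+\sum a_j^2-\operatorname{tr}A^2\le S^2+2\rho\tau\le\frac{4Kd}r+\frac{2Kd}\delta\le\frac{6Kd}{\delta}.$$

(c) Let $h_k=\mathbf 1^TB^k\pi$, so that $h_1=\tau$. All entries of $B\pi$ and $B^2\pi$ are at most $\tau$, so
$$h_2,h_3\le E\tau\le KrS^2.$$
If column $j$ is nonzero, then $(B\pi)_j\ge\gamma/\rho$, and hence $\pi_j=\gamma/\rho+(B\pi)_j/\rho\le2(B\pi)_j$. Thus $h_k\le2h_{k+1}$ for $k\ge1$.

The deflated matrix $A-\rho\pi\mathbf 1^T=B-B\pi\mathbf 1^T$ has eigenvalues $0$ and the $\lambda_j$. Therefore
$$\sum\lambda_j^2=\operatorname{tr}B^2-2h_2+\tau^2,\qquad \sum\lambda_j^3=\operatorname{tr}B^3-3h_3+3\tau h_2-\tau^3.$$
The first identity gives $\sum b_j^2\le S^2+2h_2$, and so $|\sum\lambda_j^3|\le4S^3+6Sh_2$.

Suppose that $KrS^2\le10^{-4}$. Then $S\le10^{-2}$ and $h_2,h_3\le10^{-4}$, so the second identity forces the nonnegative integer $\operatorname{tr}B^3$ to vanish. The same identity now gives
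$$3h_3\le4S^3+9Sh_2\le4S^3+18Sh_3,$$
whence $h_3\le2S^3$. But then $1/(Kr)\le h_1\le4h_3\le8S^3<S^2$, a contradiction. So $S>10^{-2}(Kr)^{-1/2}$, and (c) follows from $d\ge rS/2$. ∎

Define
$$f(t)=\prod_j(1-\lambda_jt),\qquad \psi(R)=\frac12\sum_j\log(1+b_j^2R^2).$$
By concavity, $\psi(R)\ge R^2\Phi/2$ for $R\le1$, and $\psi(R)\le R^2\Phi/2$ for $R\ge1$.

**Lemma 2.2.** *For $0<R\le r/2$,*
$$\psi(R)-2SR\le\log|f(-R)|\le\max_{|t|=R}\log|f(t)|\le\psi(R)+SR.$$

*Proof.* Since $a_jR\ge-1/2$, we have $|1+\lambda_jR|^2\ge e^{-4|a_j|R}(1+b_j^2R^2)$. For $|t|=R$, we have
$$|1-\lambda_jt|\,|1-\bar\lambda_jt|\le(1+|a_j|R)^2+b_j^2R^2\le e^{2|a_j|R}(1+b_j^2R^2).$$
Multiply over $j$, using that the spectrum is closed under conjugation. ∎

## 3. Imaginary eigenvalues and proofs of Theorems 1.2 and 1.5

In this section $r$ is sufficiently large. Whenever $K\le\log r$, Lemma 2.1 gives
$$n\le r\log r,\qquad E\ge d\ge r^{1/3},\qquad S\le2E/r.\tag{1}$$
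We first bound $\Phi$ from above by a combinatorial argument, and then from below by arithmetic ones.

### 3.1. An upper bound from degree scales

**Proposition 3.1.** *If $K\le\log r$, then $\Phi=O(E/\log\log r)$.*

*Proof.* Let the degree of a node be its row sum plus its column sum in $B$. Fix $D$ with $\log r\le D\le r^{1/20}$, and put $t=D^{-2}$. Write $B=B_0+B_1+B_2$, assigning each entry according to whether the larger degree of its two nodes is at most $D$, lies in $(D,D^6]$, or exceeds $D^6$. Let $E_1$ be the number of ones in $B_1$. Then $\|B_0\|\le D$ and $\operatorname{rank}B_2\le4E/D^6$.

We have $\operatorname{tr}B_0=0$, $\operatorname{tr}B_0^2\ge0$, and $|\operatorname{tr}B_0^k|\le D^{k-2}E$ for $k\ge3$. Expanding the logarithm gives
$$\log\det(I+tB_0)\le t^2E/D.$$

Let $\Gamma=(I+tB_0)^{-1}$, $X=t\Gamma B_1$ and $Y=t\Gamma B_2$. Since $\|\Gamma\|\le2$, the Frobenius norms satisfy $\|X\|_F\le2t\sqrt{E_1}$ and $\|X+Y\|_F\le2t\sqrt E$. From $\Gamma=I-tB_0+t^2\Gamma B_0^2$, $\operatorname{tr}B_1=0$ and $\operatorname{tr}B_0B_1\ge0$, we also get
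$$\operatorname{tr}X\le2t^3DE=2t^2E/D.$$

We apply Hadamard's inequality to $Z=\Gamma(I+tA)=I+X+Y+t\gamma\Gamma J$. Choose an orthonormal basis that contains $\mathbf 1/\sqrt n$ and a basis of $\mathbf 1^\perp\cap\ker B_2$. There are three kinds of basis vector $u$.

- If $u\in\mathbf 1^\perp\cap\ker B_2$, then $\log\|Zu\|\le u^TXu+\frac12\|Xu\|^2$.
- If $u=\mathbf 1/\sqrt n$, then $\|Zu\|\le4n(1+t\rho)$. Since $u^TXu+\frac12\|Xu\|^2\ge-\frac12$, the preceding bound holds with the extra term $\log(7n(1+t\rho))$.
- At most $4E/D^6$ vectors remain. They satisfy $\log\|Zu\|\le u^TXu+\|Xu\|+\|(X+Y)u\|$. By Cauchy–Schwarz, the last two terms contribute at most $8tE/D^3=8t^2E/D$ in total.

Since $\det(I+tA)=(1+t\rho)f(-t)$, summing these bounds gives
$$\log|f(-t)|\le2t^2E_1+11t^2E/D+\log(7n).$$
By Lemma 2.2 and (1),
$$\Phi\le4E_1+22E/D+4SD^2+2D^4\log(7n)=4E_1+O(E/\log r).$$

There are $\Omega(\log\log r)$ admissible values of the form $D=(\log r)^{6^i}$, and their intervals $(D,D^6]$ are disjoint. One of them has $E_1=O(E/\log\log r)$. ∎

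### 3.2. Rational parameters

**Proof of Theorem 1.5.** We may assume $K\le r$, so $n\le r^2$. Since $J$ has rank one, each coefficient of the characteristic polynomial of $A$ lies in $\mathbb Z+\gamma\mathbb Z$. If $v$ is the denominator of $\gamma$, it follows that
$$\prod_{\lambda_j\ne0}|\lambda_j|\ge\frac1{v\rho}\ge\frac1{2Hn}.$$

There is a constant $C_0$ such that
$$\log|a+ib|\le-1+C_0\big(|a|+\log(1+b^2)\big)$$
for all real $a,b$. This is clear when $|a+ib|\le1/e$. Otherwise the expression in parentheses is bounded away from zero and is at least $\log|a+ib|$.

Summing over the nonzero $\lambda_j$ and using $S\le2d/r$, we obtain
$$d/2\le\log(2Hn)+C_0\Phi.$$
If $d\le4\log(2Hn)$, then Lemma 2.1(c) gives $K\ge cr/\log^2(Hr)$. Otherwise $\Phi\ge d/(4C_0)$. In that case Lemma 2.1(b) gives $K\ge c\delta$, while Proposition 3.1 and $E\le Kd$ give $K\ge c\log\log r$. The theorem follows from $n\ge qK$. ∎

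### 3.3. Arbitrary parameters

For real $\gamma$, a single nonzero coefficient can be arbitrarily small. We compare pairs of coefficients instead.

**Proposition 3.2.** *If $K\le\sqrt{\log\log r}$, then $\Phi\ge cE/K^2$.*

*Proof.* Put $\ell=\log r$ and $m=E/K$, so that $m\le r\tau\le d$. Write
$$P(t)=\frac{\det(I-tA)}{1+\gamma}=\sum_{k=0}^{d'}c_kt^k,\qquad c_k=\frac{\alpha_k+\gamma\beta_k}{1+\gamma},$$
where $d'=d+1$ is the degree. The integers $\alpha_k$ and $\beta_k$ are the coefficients of $\det(I-tB)$ and $-t\,\mathbf 1^T\operatorname{adj}(I-tB)\mathbf 1$. Let $v_k=(\alpha_k,\beta_k)$ and $|v_k|=|\alpha_k|+|\beta_k|$.

By Hadamard's inequality, every minor of $I-tB$ has modulus at most $e^{E|t|^2/2}$. Cauchy's estimates at radii $1$ and $K^{-1/2}$, together with (1), give
$$|c_k|\le|v_k|\le\min\{e^E/2,\ e^mK^{k/2}\}.\tag{2}$$
We also have $\det(v_k,v_l)=c_k(\beta_l-\alpha_l)-c_l(\beta_k-\alpha_k)$. Parallel integer vectors are multiples of one primitive vector, so for $c_k,c_l\ne0$,
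$$|c_k||v_l|+|c_l||v_k|<1\ \Longrightarrow\ v_k\parallel v_l\ \Longrightarrow\ |c_k|\le|v_k||c_l|.\tag{3}$$
Call an index $k$ *central at $R$* if it maximizes $|c_k|R^k$. Put $R_1=r\ell^{-1/4}$ and $R_2=r\ell^{-1/2}$.

*Step 1: every central index at $R_1$ is at least $m/5$.*

Let $j$ be the largest index with $|c_j|\ge e^{-E}$. It exists because $|c_0|+|c_1|\ge1$. If $j\ge m/4$, the claim follows from (2) and $R_1^{m/20}>e^{2E}$. So assume $j<m/4$. By (2) and (3),
$$|c_k|\le e^{2E}|c_j|\quad(k\le j),\qquad |c_k|\le e^E|c_{d'}|\quad(k>j).\tag{4}$$

Suppose first that $|c_{d'}|R_2^{d'}\ge e^{-3E}|c_j|R_2^j$. Since $K=o(\log\ell)$, we have $(R_1/R_2)^{d'-j}\ge\ell^{3m/16}>e^{5E}$. By (4), the term of index $d'$ then exceeds every term of index less than $m/5$ at radius $R_1$, as required.

We show that the opposite inequality is impossible. Let $Q=\sum_{k\le j}c_kt^k$, with zeros $t_i$. That inequality and (4) give
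$$|P-Q|\le d'e^{-2E}|c_j|R_2^j\qquad(|t|\le R_2).$$
By Chebyshev's theorem, a monic real polynomial of degree $j$ attains modulus at least $(L/4)^j$ on any closed interval of length $L$. Applying this to $\prod_i(R-|t_i|)$, we find $R\in[R_2/2,R_2]$ such that $|Q|\ge|c_j|(R_2/8)^j$ on $|t|=R$. On that circle $|P/Q-1|\le1/2$. By Rouché's theorem, fewer than $m/4$ eigenvalues of $A$ have modulus at least $1/R$.

The sum of the reciprocals of the zeros of $P$ outside the circle equals $-\frac1{2\pi i}\oint\frac{P'}{P}\frac{dt}t$, and likewise for $Q$. Integrating by parts, the two sums differ by at most
$$\Big|\frac1{2\pi i}\oint t^{-2}\log(P/Q)\,dt\Big|\le\frac1R.$$
Jensen's formula gives $|c_j|\prod_i\max(1,|t_i|)\le\max_{|t|=1}|Q|\le e^{2E}$. So $Q$ has at most $4E/\ell$ zeros outside the circle.

Hence the eigenvalues of $A$ of modulus less than $1/R$ have a sum of modulus at most $(1+4E/\ell)/R=o(m/r)$. The other non-Perron eigenvalues contribute less than $m/(4r)$ to $\tau$. This contradicts $\tau\ge m/r$.

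*Step 2: central indices have no long gaps.*

Let $g(x)=\psi(e^x)$. Differentiation gives $0\le g'\le2g$ and $0\le g''\le E$. For $R\ge1$, we have $1\le(1+\rho R)/(1+\gamma)\le2nR$. Also, $\max_k|c_k|R^k$ is within a factor $n+1$ of $\max_{|t|=R}|P|$. By Lemma 2.2 and (1),
$$\log\max_k|c_k|e^{kx}=g(x)+O(E\ell^{-1/4})\qquad(0\le x\le1+\log R_1).\tag{5}$$
Let $k$ be central at $e^x$, where $1\le x\le\log R_1$. Comparing (5) at $x$ and at $x\pm\ell^{-1/8}$ gives
$$|k-g'(x)|\le\Delta,\qquad\text{where }\Delta=CE\ell^{-1/8}.\tag{6}$$

*Step 3: conclusion.*

Let $R_0=8e^{50}\sqrt K$, and note that $\Delta\log R_0=o(m)$. Suppose that $\Phi\le m/(100R_0^2)$. Then $g(\log R_0)\le m/200$ and $g'(\log R_0)\le m/100$. By (5) and (2), every $k\ge m/50$ satisfies
$$|c_k|\le(R_0/2)^{-k},\qquad |v_k|\le(R_0/8)^k.$$

By Step 1 and (6), $g'$ takes every value in $[m/40,m/6]$ on $[\log R_0,\log R_1]$. So there are indices $k_1,\dots,k_p\ge m/50$, each central at some radius at least $R_0$, with
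$$k_1\le m/30,\qquad k_p\ge m/7,\qquad |k_{i+1}-k_i|\le3\Delta.$$
For consecutive indices, the left side of (3) is at most $2\cdot4^{-m/50}R_0^{3\Delta}<1$. All the vectors $v_{k_i}$ are therefore parallel, and $|c_{k_1}|\le R_0^{k_1}|c_{k_p}|$.

On the other hand, centrality of $k_1$ gives $|c_{k_1}|\ge R_0^{k_p-k_1}|c_{k_p}|$. This is a contradiction, since $k_p>2k_1$. Hence $\Phi>m/(100R_0^2)=cE/K^2$. ∎

**Proof of Theorem 1.2.** Propositions 3.1 and 3.2 imply $K\ge c\sqrt{\log\log r}$. Since $r>q$, it follows that
$$N(\varepsilon,\delta)\ge c\,q\sqrt{\log\log q}$$
for all large $q$. Now let $n$ be the size of the network in the theorem. If $q>Cn/\sqrt{\log\log n}$ with $C$ large, this bound exceeds $n$. Every stable motif is then a clique, and the facts recalled in Section 1.1 finish the proof. ∎

## 4. Sparse signed matrices with imaginary spectrum

We now turn to the construction, and release the notation of Sections 2 and 3 other than $A$, $B$ and $J$. Assume that $r$ is large, and write $\Lambda=\log\log r$.

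The non-edge matrix will have two spectral parts. One consists of copies of a signed chain $T$, which spreads a negative trace thinly. The other must contain the same chains without their signs. The main work is to cancel the unstable eigenvalues of these unsigned chains using only $O(r\Lambda)$ entries.

### 4.1. Circuits

An *arc* $j\to i$ of a matrix is a nonzero entry in position $(i,j)$. A *circuit* is a directed multigraph whose arcs have weights $at^j$, with $a\in\mathbb Z$ and $j\ge1$. Its *determinant* is $\det(I-\mathcal M(t))$, where $\mathcal M_{ij}(t)$ is the total weight of the arcs $j\to i$. We abbreviate $s=t^2$ and $y=t^4$.

The weight of a path is the product of the weights of its arcs. By taking a Schur complement, we see that the determinant is unchanged if some arcs are replaced by an acyclic set of new nodes with the same path sums between old nodes. We call this *expanding* the arcs. When all weights are $\pm t$ and there are no parallel arcs, $\mathcal M(t)=tM$ for a $\{0,\pm1\}$-matrix $M$. The nonzero eigenvalues of $M$ are then the reciprocals of the zeros of the determinant.

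For sets of nodes $P$ and $Q$, the notation
$$P\to[a_1]\to\cdots\to[a_j]\to Q$$
means that we add layers of $a_1,\dots,a_j$ new nodes and join consecutive sets completely by arcs of weight $t$. The path sum from each node of $P$ to each node of $Q$ is $a_1\cdots a_jt^{j+1}$.

### 4.2. A chain that spreads the trace

Let $m=\lceil2r\rceil$. Consider the circuit on nodes $h,v,1,\dots,m$ with the following arcs:

- loops $-t$ at $h$ and at $v$, and an arc $v\to h$ of weight $t$;
- a loop $-47t^2$ at $v$, and arcs $h\to v$ of weights $-17t^2$ and $-256t^3$;
- an arc $h\to1$ of weight $256t^3$, and an arc $1\to v$ of weight $256y$;
- loops $-64s$ and $-512y$ at each numbered node, and arcs of weight $256y$ in both directions between consecutive numbered nodes.

Expand each arc $at^j$ with $j\ge2$ into $|a|$ internally disjoint paths, placing the sign on their last arcs. Let $T$ be the resulting matrix. It has $O(r)$ nodes and bounded degrees.

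**Lemma 4.1.** *Every eigenvalue $z$ of $T$ satisfies $|\operatorname{Re}z|<1/r$.*

*Proof.* Define $F_0=1$, $F_1=1+2t$ and $F_{j+1}=F_j+16t^2F_{j-1}$. Then
$$F_{j+4}=(1+64s+512y)F_j-(256y)^2F_{j-4}.$$
The determinant on $\{h,v\}$ is $(1+t)(1+t+47t^2)+17t^3+256t^4=F_4$. Adding the numbered nodes one at a time reproduces the displayed recurrence. Hence $\det(I-tT)=F_p$, where $p=4m+4$.

Write a nonzero eigenvalue as $z=4(\zeta-\zeta^{-1})$ with $|\zeta|\ge1$. Solving the recurrence gives
$$(\zeta+\zeta^{-1})(z/4)^pF_p(1/z)=(\zeta+\tfrac12)\zeta^p+(\zeta^{-1}-\tfrac12)(-\zeta)^{-p}.$$
The left side vanishes, so $|\zeta|^{2p}\le3$. Therefore $|\operatorname{Re}z|\le4(|\zeta|-|\zeta|^{-1})\le5/p<1/r$. ∎

Let $T^\circ$ be the graph obtained from $T$ by forgetting signs, deleting $h$, and deleting all arcs that leave $v$. Its *sources* are the first interior nodes of the paths that left $h$ or $v$.

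### 4.3. Cancelling unstable eigenvalues

Give an arc $as$ the *cost* $|a|$, and an arc $ay$ the cost $\sqrt{|a|}$. The next identity allows positive and negative loops to cancel at bounded relative cost.

**Lemma 4.2.** *Let $w\ge64$ be an integer, and let $k=k(w)$ be the least even integer with $2^k\ge w$. There are $U,V\in\mathbb Z[y]$ with*
$$(1-w^2y)^kU-w^{3k-1}y^{3k/2+1}V=1\tag{7}$$
*such that each of $1-U$ and $V$ is the path sum between two nodes of an acyclic circuit. Each circuit has $O(k^3)$ arcs, all of the form $ay$, and total cost $O(kw)$.*

*Proof.* Put $Y=w^2y$ and $U=\sum_{j<3k}\binom{k+j-1}jY^j$, a truncation of $(1-Y)^{-k}$. Then
$$(1-Y)^kU=1+Y^{3k}V_0(Y),$$
where $\deg V_0<k$ and the coefficients of $V_0$ have modulus at most $2^{5k}$. Taking $V=w^3Y^{3k/2-1}V_0(Y)$ gives (7).

Let $F=\sum_{0<j<3k}f_jy^j$ be either $1-U$ or $V$, and put $g_i=2^9w^2\lceil4k/i\rceil$. Then $|f_j|<g_1\cdots g_j$. For $1-U$ this follows from the product formula for binomial coefficients. For $V$ it holds because only indices $j\ge k$ occur and $|f_j|\le2^{8k}w^{2j}$. We may therefore write
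$$f_j=\pm\sum_{i=1}^jd_{ij}\,g_1\cdots g_{i-1},\qquad 0\le d_{ij}<g_i.$$

Starting at the input node $p_0$, build a path $p_0,\dots,p_{3k}$ whose $i$th arc has weight $g_iy$. For each digit, connect $p_{i-1}$ to the output node with total weight $\pm d_{ij}y^{j-i+1}$, as follows. If $i=j$, use one arc. If $i<j$, write $d_{ij}=d'w+d''$ with $0\le d''<w$, and use two paths of $j-i+1\ge2$ arcs with coefficients $(\pm d',w,1,\dots,1)$ and $(\pm d'',1,\dots,1)$.

There are $O(k^3)$ arcs. Since $k=O(\log w)$, their cost is $O\big(\sum_i\sqrt{g_i}+k^3\sqrt{kw}\big)=O(kw)$. ∎

**Proposition 4.3.** *There is a matrix $M'$ with the following properties.*

(i) *Its diagonal is zero. Two designated "negative" columns have entries in $\{0,-1\}$, and all other columns have entries in $\{0,1\}$.*

(ii) *Its positive arcs contain eight disjoint copies of $T^\circ$ that avoid the nodes with negative columns. In each copy, $v$ has a zero column in $M'$, and the sources have zero rows.*

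(iii) *All its eigenvalues have real part zero.*

(iv) *It has $O(r\Lambda)$ nodes and arcs. The arcs split into "local" arcs, which form a graph of maximum degree at most $r^{1/3}$, and other arcs, which touch only $O(r)$ nodes.*

*Proof.* We build a circuit with the right determinant, expand it, and then collect its negative arcs into two columns.

*Step 1: the circuit.* Let $w_*$ be the largest power of two not exceeding $r/\log^4r$. Put $w_0=64$ and $w_{\ell+1}=\min(w_\ell^2,w_*)$. Let $\ell_*=O(\Lambda)$ be the first index with $w_{\ell_*}=w_*$.

Start with eight copies of $T^\circ$. Add arcs of weights $-512y$ and $-256y$ that cancel the length-four paths from each numbered node to itself and to its numbered neighbors. We count all of this as part of level $0$. Each numbered node is left with a loop of total weight $w_0s$, and we call such a node a *block of level $0$*.

For $1\le\ell\le\ell_*$, let $D=D_\ell=w_\ell/w_{\ell-1}$. This is a power of two, it is at least $2$, and it divides $w_{\ell-1}$. A *block of level $\ell$* consists of $D$ nodes with the nonnegative weight matrix
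$$s\big(w_{\ell-1}(J-I)+(w_{\ell-1}/D)J\big).$$
Change coordinates in the block to $x_1,\dots,x_{D-1}$ and $\Sigma=x_1+\dots+x_D$. The *sum node* $\Sigma$ then has a loop $w_\ell s$. Each *port* $x_i$ has a loop $-w_{\ell-1}s$ and receives an arc from $\Sigma$. At level $0$ we set $D=1$, and the node is its own sum node.

Arcs involving these new coordinates are implemented as follows.

- An arc into port $i$ is that arc into node $i$, together with its negative into node $D$. An arc out of port $i$ leaves node $i$.
- An arc into $\Sigma$ enters node $D$. An arc out of $\Sigma$ is a copy of that arc out of every node of the block.
- As an exception, a *link* of weight $w_\ell s$ between two sum nodes is the matrix $(w_\ell/D)sJ$. This also creates arcs from the first sum node to the ports of the second block.

We now proceed level by level, writing $w=w_\ell$ and $k=k(w)$. Add fewer than $k$ extra blocks so that the number $N_\ell$ of level-$\ell$ blocks is divisible by $k$, and split these blocks into $k$-tuples. For each tuple, take $k$ unused ports with loop $-ws$ and two new nodes $p,p'$. Form the *ring*
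$$\Sigma_1\xrightarrow{ws}\cdots\xrightarrow{ws}\Sigma_k\xrightarrow{s}p\xrightarrow{w^2y}x_1\xrightarrow{w^2y}\cdots\xrightarrow{w^2y}x_k\xrightarrow{y}p'\xrightarrow{V}\Sigma_1,$$
with a loop $1-U$ at $p'$. Here $V$ and $1-U$ stand for the circuits of Lemma 4.2. For $\ell<\ell_*$, the ports are supplied by $\lceil N_\ell/(D_{\ell+1}-1)\rceil$ new blocks of level $\ell+1$. For $\ell=\ell_*$, they are ordinary new nodes with loops $-w_*s$, called *top ports*.

The determinant of a ring is the left side of (7), so it equals $1$. In the new coordinates, the remaining uncancelled arcs between rings go from level $\ell+1$ to level $\ell$. The paths of $T^\circ$ that start at a source or end at $v$ lie on no cycle. The weight matrix is therefore block triangular. Its determinant is a product of factors $1+w_\ell t^2$, one for each unused port. The later steps preserve the determinant, so (iii) holds.

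Assign cost $w_\ell$ to each block and link of level $\ell$. We have
$$N_{\ell+1}w_{\ell+1}\le\frac{D_{\ell+1}}{D_{\ell+1}-1}N_\ell w_\ell+k(w_{\ell+1})w_{\ell+1}.$$
The product of the factors $D/(D-1)$ is bounded, and the additive terms sum to $O(w_*\log r)$. Thus $N_\ell w_\ell=O(r)$, and every level costs $O(r)$. At any node used by level $\ell$, the incident arcs, blocks and links have total cost
$$O(w_{\ell+1}\log r).\tag{8}$$

*Step 2: expansion.* A positive arc $as$ is expanded with one layer $[a]$, and so is a matrix $asJ$. For the term $J-I$ in a block, identify its nodes with a vector space over $\mathbb F_2$. Using $P\to[1]\to P^c$ for every affine hyperplane $P$ gives $(D/2)(J-I)s$ with fewer than $2D^2$ arcs. We take $2w_{\ell-1}/D$ copies. In all these cases the number of arcs is at most a constant times the cost.

Use base four to split every arc $ay$ into *pieces* $\pm\omega^2y$, where $\omega$ is a power of two. This multiplies the cost by at most a constant. Level $\ell$ has $O(N_\ell k(w_\ell)^3)=O(r\log^3w_\ell/w_\ell)$ pieces, so there are $O(r)$ pieces in all. Expand each positive piece with layers $[\omega]\to[1]\to[\omega]$.

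Call a level *low* if $w_\ell\le r^{1/10}$, and *high* otherwise. There are $O(1)$ high levels. Treat the low and high levels separately, and fix $\omega$. By (8), the pieces $-\omega^2y$ form a bipartite multigraph between tails and heads with maximum degree $O(w_*\log r/\omega)$. Greedy edge coloring splits it into $O(w_*\log r/\omega)$ matchings. Cut each matching into *groups* of size $\lceil\log^2r\rceil$, with at most one smaller group. Summing over the $O(\log r)$ values of $\omega$ gives
$$\sum_{\text{groups}}\omega=O\Big(\frac{r\Lambda}{\log^2r}+w_*\log^2r\Big)=O\Big(\frac r{\log r}\Big).\tag{9}$$

Within a group, the weight matrix from tails to heads is
$$-\omega^2yI=\omega^2y(J-I)-\omega^2yJ.$$
Number the pieces consecutively. Then $J-I$ is the sum of the all-ones rectangles indexed by ordered pairs $(P,Q)$ of sibling dyadic intervals. For intervals of length $2^j$, let $b$ be the largest power of four not exceeding $\min(2^j,\omega^2)$, and let $a=\omega/\sqrt b$. Use
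$$\text{tails}(P)\to[a]\to[b]\to[a]\to\text{heads}(Q).$$
The path sum is $\omega^2y$, and there are at most $4\cdot2^j(1+2\omega2^{-j/2})$ arcs. Summing over all intervals gives $O(\Lambda+\omega)$ arcs per piece.

For the term $-\omega^2yJ$, use
$$\text{tails}\to[\omega]\to[1]\to[\omega]\to\text{heads},$$
and negate the arcs leaving the central node. We call that node an *inverter*. Its degree is $2\omega$.

It remains to expand the loop at each top port $x$. Add an inverter $x'$ with the same incoming arcs as $x$, apart from the loop. Replace the loop by $w_*$ new nodes, each receiving $-t$ from $x'$ and sending $t$ to both $x$ and $x'$. The rows of $x$ and $x'$ are equal, so passing to the coordinate $x'-x$ shows that the determinant is unchanged. This inverter has degree $3w_*$.

We now have $O(r\Lambda)$ arcs of weight $\pm t$, with no loops and no parallel arcs. The negative arcs are exactly those leaving inverters.

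*Step 3: merging the inverters.* We treat the group inverters as one family and the top-port inverters as another. No two inverters are adjacent. Within each family the in-neighborhoods are disjoint, and so are the out-neighborhoods.

Number the members of a family. For each dyadic interval $P$, up to a root interval containing the whole family, create a node $z_P$. It receives a positive arc from every in-neighbor of a member of $P$. Replace each arc leaving an inverter $i$ by the following arcs with the same head:

- a negative arc from $z_{\rm root}$;
- a positive arc from $z_P$ for each $P$ whose sibling contains $i$.

These intervals $P$ partition the family with $i$ removed. So deleting the old inverters preserves all path sums. Only the two root nodes now have negative columns. This proves (i), and (ii) holds by construction.

Merging multiplies the number of arcs at the inverters by at most a constant times the logarithm of the family size. By (9), the first family produces $O(r)$ arcs. The second has $N_{\ell_*}=O(\log^4r)$ members and total degree $O(r)$. It produces $O(r\Lambda)$ arcs, which touch $O(r)$ nodes.

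Declare local all arcs that come from low levels, except those created in Step 3. By (8) and the layer sizes above, their maximum degree is $O(\Lambda r^{1/5}\log r)$, which is at most $r^{1/3}$. The high levels have total cost $O(r)$ and $O(r^{0.9}\log^3r)$ pieces, so they produce $O(r)$ arcs in Step 2. This proves (iv). ∎

## 5. Positivity and proof of Theorem 1.3

### 5.1. Producing a positive fixed point

The matrix $M'$ has a suitable spectrum, but $(I+rM')^{-1}\mathbf 1$ need not be positive. We correct this with new nodes that feed into $M'$ and receive nothing from it.

**Proposition 5.1.** *The matrix $M'$ is a principal submatrix of a matrix $M$ on $O(r\Lambda)$ nodes that satisfies (i)–(iii), now with eight negative columns. Moreover, there is a vector polynomial $x(u)=\mathbf 1+\alpha u+\beta u^2$ such that*
$$(I+uM)x(u)=\mathbf 1,\qquad x(r)>0,\qquad \beta\ge0,\quad \beta\ne0,\qquad \|\alpha\|_1+\|\beta\|_1=O(r\Lambda).$$

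*Proof.* Let $L$ be the least power of two exceeding $C_1r\Lambda$, where $C_1$ is a large constant.

*Coins.* Split the binary digit positions of the integers in $[0,2L)$ into segments, starting from the most significant. A segment preceded by $p$ positions has length $\lfloor p/2\rfloor+1$, except that the last may be shorter. A *coin* of a segment is an integer whose nonzero digits lie in that segment. Each segment has its own zero coin. Add one further coin of value $L-\lceil L^{0.9}\rceil$.

The coins of a segment sum to at most $4L2^{-p/2}$, so all coins together sum to $O(L)$. There are $O(\Lambda L^{1/3})$ coins. Since the values of $p$ grow geometrically, there are $\nu'=O(\Lambda)$ and $\nu''=O(1)$ such that:

- every integer in $[0,2L)$ is a sum of exactly $\nu'$ distinct coins;
- every integer within $L^{0.9}$ of $L$ is a sum of exactly $\nu''$ distinct coins, namely the extra coin and one from each of the last $\nu''-1$ segments.

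For large $r$, the bounds on $\nu'$ and $\nu''$ do not depend on $C_1$.

*New nodes.* Say that $i$ *reads* $j$ if $M_{ij}=1$, and *misses* $j$ if $M_{ij}=-1$. The required equation at node $i$ is
$$x_i=1+u\Big(\sum_{j\text{ missed}}x_j-\sum_{j\text{ read}}x_j\Big).\tag{10}$$
Put $\kappa=\lceil r^{0.1}\rceil$, and add the following nodes. The index $j$ runs over the coins and the value $L$.

| node | misses | reads | $x(u)$ |
|---|---|---|---|
| $h_1$, and $2L$ *unit* nodes | none | none | $1$ |
| $h_2$ | $h_1$ | none | $1+u$ |
| $h_3$ | $h_2$ | none | $1+u+u^2$ |
| $\mathsf p$ | $h_2$ | $\kappa$ units | $1+(1-\kappa)u+u^2$ |
| $\mathsf a_j$ | $h_3$ | $\mathsf p$ and $j$ units | $1-ju+\kappa u^2$ |
| $\mathsf b_j$ | $h_4$ | $\mathsf a_j$ | $1+ju^2$ |

Here $h_4,h_5,h_6$ are additional nodes with the same rows as $\mathsf a_0,\mathsf a_L,\mathsf b_L$, respectively. Each line satisfies (10). Each polynomial is positive at $u=r$, because $\kappa<r$ and $\kappa r>2L$. The absolute values of all their coefficients sum to $O(L)$.

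*Old nodes.* Leave the zero rows of $M'$ unchanged, and set $x_i=1$ for them. Call any other old node *quiet* if it is touched only by local arcs and all its in-neighbors have in-degree at most $\sqrt r$. By (iv), the number of nodes with a nonzero row that are not quiet is
$$O(r)+O(\Lambda\sqrt r)\,r^{1/3}=O(r).$$
Let $\nu_i=\nu''$ for quiet nodes and $\nu_i=\nu'$ for the others. For each nonzero row, define
$$\alpha_i=2-2\nu_i-(M'\mathbf 1)_i,\qquad \beta_i=|\alpha_i|,$$
$$\xi_i=L+\beta_i+(M'\alpha)_i,\qquad \xi_i'=L-(\nu_i-1)\kappa-(M'\beta)_i,$$
where $M'$ acts on the old coordinates. Then $x_i(r)\ge1$.

The sum of $|\alpha_i|$ over the old nodes is $O(r\Lambda)$, with a constant independent of $C_1$. For large $C_1$, both $\xi_i$ and $\xi_i'$ therefore lie in $[0,2L)$. For a quiet node, they differ from $L$ by $O(r^{5/6})$, which is less than $L^{0.9}$. So in all cases each of them is a sum of $\nu_i$ distinct coins.

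Let $i$ miss $h_5$ and $h_6$. Let it also read the nodes $\mathsf a_j$ for the coins making up $\xi_i$, and the nodes $\mathsf b_j$ for the coins making up $\xi_i'$. These new arcs contribute
$$2-2\nu_i+(\xi_i-L)u+\big(L-(\nu_i-1)\kappa-\xi_i'\big)u^2=\alpha_i+\beta_iu+(M'x)_i$$
to the parentheses in (10). The old arcs contribute $-(M'x)_i$. Hence (10) holds at $i$.

The new nodes span no cycle and receive no arc from an old node, so they add only zero eigenvalues. The new negative columns are those of $h_1,\dots,h_6$. The zero rows and columns required by (ii) are unchanged. ∎

### 5.2. The stable motif

**Proof of Theorem 1.3.** Enlarge $M$ by $n_0$ nodes that miss $h_1$ and have no other arcs. Each has $x_i=1+u$, so $(I+uM)x(u)=\mathbf 1$ and $x(r)>0$ still hold.

Let $\mathcal H$ consist of the eight nodes with negative columns and the eight nodes $v$. Put
$$B^+=M+\mathbf 1\mathbf 1_{\mathcal H}^T.$$
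This is a $0/1$ matrix whose diagonal ones are exactly at $\mathcal H$.

Assign one node with a negative column to each copy of $T^\circ$, to play the role of $h$. By (i) and (ii), $B^+$ contains the loops at $h$ and $v$, the arc $v\to h$, and all arcs from $h$ and $v$ to the sources. So it contains the arcs of eight disjoint copies of $T$. Let $B^-$ consist of these eight copies with their signs, and have all other entries zero. Then $|B^-|\le B^+$ entrywise, and $B^-_{ii}=-1$ for $i\in\mathcal H$.

Form a matrix $B$ of twice the size by replacing position $(i,j)$ with
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad\text{or}\quad\begin{pmatrix}0&0\\0&0\end{pmatrix},$$
according as $(B^+_{ij},B^-_{ij})$ is $(1,1)$, $(1,-1)$, $(1,0)$ or $(0,0)$. Then $B$ is a nonzero $0/1$ matrix with zero diagonal. It is thus the non-edge matrix of a graph $G$ that is not a clique.

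The space of vectors that are constant on pairs is invariant under $A=B+\gamma J$. On the quotient by this space, $A$ acts as $B^-$, whose eigenvalues have real part greater than $-1/r$ by Lemma 4.1. On the space itself, $A$ acts as
$$A^+=M+\mathbf 1\mu^T,\qquad \mu=\mathbf 1_{\mathcal H}+2\gamma\mathbf 1.$$
By the rank-one determinant formula,
$$\det(I+uA^+)=\det(I+uM)\,(1+m_1u+m_2u^2+m_3u^3),$$
where $m_1=\mu^T\mathbf 1$, $m_2=\mu^T\alpha$ and $m_3=\mu^T\beta$. Proposition 5.1 gives
$$m_1\ge16,\qquad m_2\ge2\gamma n_0-O((1+\gamma)r\Lambda),\qquad 0<m_3=O((1+\gamma)r\Lambda).$$

Take $n_0=\lceil C_2(1+1/\gamma)r\Lambda\rceil$ with $C_2$ large, so that $m_2>m_3$. The cubic then has positive coefficients and $m_1m_2>m_3$. By the Routh–Hurwitz criterion its zeros $u$ have negative real part, so the corresponding eigenvalues $-1/u$ have positive real part. By (iii), all other eigenvalues of $A^+$ have real part zero. Thus every eigenvalue of $A$ has real part greater than $-1/r$.

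Finally,
$$(I+rA^+)x(r)=\big(1+r\mu^Tx(r)\big)\mathbf 1,$$
so $(I+rA)^{-1}\mathbf 1>0$. Hence $G$ is a stable motif. It has $O((1+1/\gamma)r\Lambda)$ nodes, and $1+1/\gamma=(1+\delta)/(1-\varepsilon)$. ∎

**Proof of Corollary 1.4.** The upper bound follows from the bound on $N(\varepsilon,\delta)$ in the proof of Theorem 1.2.

For the lower bound, take $\delta=1$ and $q=cn/\log\log n$ with $c$ small. Theorem 1.3 gives a non-clique stable motif $G$ on at most $n$ nodes. It remains a stable motif under small changes of the parameters. For a fixed graph and fixed $q>1$, only finitely many values of $\varepsilon$ give a degenerate CTLN [4, Lemma 2.1]. We can therefore perturb the parameters, keeping $q$ fixed, to obtain a nondegenerate counterexample. ∎

## References

[1] C. Curto, J. Geneson and K. Morrison, Stable fixed points of combinatorial threshold-linear networks, *Adv. Appl. Math.* 154 (2024), 102652.

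[2] C. Curto, J. Geneson and K. Morrison, Fixed points of competitive threshold-linear networks, *Neural Comput.* 31 (2019), 94–155.

[3] J. Geneson, A six-neuron counterexample to the target-free clique conjecture, arXiv:2607.21396 (2026).

[4] W. Liu, Unbounded parameter thresholds for non-clique stable fixed points in combinatorial threshold-linear networks, arXiv:2612.00072 (2026).

[5] Z. He, A logarithmic lower bound for the non-clique CTLN stability threshold, Zenodo preprint, doi:10.5281/zenodo.24798616 (2026), as reported in [6].

[6] W. Liu, Super-logarithmic parameter thresholds for non-clique stable fixed points in combinatorial threshold-linear networks, arXiv:2612.31900 (2026).

[7] K. H. Kim, N. S. Ormes and F. W. Roush, The spectra of nonnegative integer matrices via formal power series, *J. Amer. Math. Soc.* 13 (2000), 773–806.

[8] S. Jukna and I. Sergeev, Complexity of linear Boolean operators, *Found. Trends Theor. Comput. Sci.* 9 (2013), 1–123.
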